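\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Approximate decoupling of multivariate functions:\\
a constant-factor guarantee against well-conditioned models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoupling represents a vector function as a sum of $r$ branches $w_kg_k(v_k^\top u)$. Tensor methods can recover exact representations of this kind. When the function is only close to such a sum, the model read from a canonical polyadic decomposition can be worse than the best model by an arbitrarily large factor.

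We give a randomized algorithm that evaluates a function with bounded fourth moment at points of its choice, and returns $r$ branches and an affine term. Its Gaussian $L^2$ error is at most $C$ times that of the best model whose matrices $[w_k]$ and $[v_k]$ are well conditioned, plus any prescribed $\varepsilon$. The noise may have any size. The factor $C$ depends only on the conditioning, and not on the dimensions, the number of branches, or the degrees or Lipschitz constants of the $g_k$. The running time is polynomial in all these parameters and in $1/\varepsilon$. The affine term can be reduced to a constant if $2r$ branches are allowed. The result extends to arbitrary $w_k$, and to more branches than inputs, if the vectors $v_k^{\otimes p}$ are well conditioned for a fixed $p$; the affine term then becomes a polynomial of degree less than $3p$. The main step imposes the decoupling structure on each rank-one term at a cost that is independent of the degree.
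\end{abstract}

\section{Introduction}

A model made of a few univariate functions is easier to interpret, store and evaluate than a general multivariate function. Decoupling looks for such a model in the form $Wg(V^\top u)$, where $W$ and $V$ are matrices and $g$ acts entrywise. The task arises in nonlinear system identification \cite{VVU,DIS} and in the compression of neural networks \cite{DPI}.

Exact decoupling of polynomials has been studied in some depth. One can compute a canonical polyadic (CP) decomposition of a tensor of coefficients \cite{VVU} or of a tensor of Jacobian matrices \cite{DIS}, and conditions for generic uniqueness are known \cite{CQU}. Usevich, Dreesen and Ishteva \cite{UDI} showed that the two tensors differ by a linear map, and that decoupling amounts to a CP decomposition with structured terms. They closed with two questions. Can the structure be imposed directly on the rank-one terms, without a coupled factorization? And how should one decouple a function that is corrupted by noise? The second situation is the usual one in practice. It has been treated by weighted and constrained CP decompositions \cite{HDIS,DPI,RDI}, which, to our knowledge, come with no bound on the error relative to the best model.

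Related guarantees come from learning theory. Sums of ridge functions can be identified from function values when the directions are close to orthonormal \cite{FVD}. Liu \cite{Liu} needs only pairwise separated directions, but the noise must be uniformly and inverse-polynomially small. The query algorithm of \cite{DKKTZ} tolerates arbitrary noise, at a cost exponential in $1/\varepsilon$, and its general output is not a decoupled model. For tensors of fixed order, the relative-error algorithms of \cite{BCV,SWZ} need no conditioning, but they take time exponential in the rank or increase the rank. The algorithms of \cite{MSS,SS,HSS} recover orthogonal or otherwise nondegenerate components under noise of constant size.

Our aim is to answer both questions of \cite{UDI} for well-conditioned models and Gaussian inputs. We compute $r$ branches and a remainder of low degree whose error is within a constant factor of the best such model, at every noise level (Theorem~\ref{thm:main}). The function need not be polynomial or even continuous, and only its values are used. Our assumption on the directions is stronger than that of \cite{Liu}; in exchange, the noise need not be small.

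A good CP algorithm is not enough for this purpose. The direction of a branch of degree $d$ must be found about $\sqrt d$ times more accurately than a factor of a third-order tensor, and even the optimal CP approximation can miss this accuracy (Example~\ref{ex:main}). We therefore recompute each direction from the \emph{third} factor of its rank-one term. The loss in this step is independent of $d$, which is what allows the passage to non-polynomial branches. A second difficulty is that small errors in many branches can add up coherently. We remove this effect with one semidefinite program.

The article is organized as follows. Section~\ref{sec:model} formulates the problem and the main result. Section~\ref{sec:hermite} relates function values to symmetric tensors. Section~\ref{sec:tensor} introduces the tensorization and prepares its unstructured decomposition. Section~\ref{sec:structure} contains the main contribution, which is the passage from rank-one terms to branches. Section~\ref{sec:proof} completes the proofs, and Section~\ref{sec:conclusions} discusses limitations and open problems.

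\subsection*{Notation}
The Euclidean norm of a vector is $|x|$. Tensors are written in calligraphic letters, and $\|\cdot\|$ is the Frobenius norm of a matrix or tensor. The symbol $\otimes$ denotes outer and Kronecker products. For a third-order tensor, $\cY_{(i)}$ is the mode-$i$ unfolding and $\cY(\alpha,\cdot,\cdot)$ is the contraction of the first mode with $\alpha$. For a unit vector $x$ we put $P_x=I-xx^\top$. Positive constants that depend only on $p$ are written $C_p$.

For a map $f:\R^m\to\R^n$ we put $\|f\|^2=\E|f(u)|^2$, where $u$ is standard Gaussian. By $\|f\|_{\ge q}$ we denote the distance in this norm from $f$ to the polynomial maps of degree less than $q$.

Algorithms use exact real arithmetic and Gaussian random numbers. An eigenvalue decomposition, or an explicit semidefinite program of polynomial size, counts as a polynomial-time operation. Sampling errors are accounted for, and rounding errors are not.

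\section{The approximate decoupling problem}\label{sec:model}

A \emph{branch} is a map $u\mapsto wg(v^\top u)$ with unit vectors $w\in\R^n$, $v\in\R^m$ and a univariate function $g$. We call $v$ its direction. A \emph{model} is a sum of branches
\begin{equation}\label{eq:model}
f_0(u)=\sum_k w_kg_k(v_k^\top u)=Wg(V^\top u).
\end{equation}
Given $f$ and $r$, we look for a model with at most $r$ branches that is nearly as close to $f$ as any well-conditioned one.

A family of unit vectors $a_k$ is \emph{$\kappa$-conditioned} if $\kappa^{-1}|x|\le|\sum_kx_ka_k|\le\kappa|x|$ for all $x$. Applying this coordinatewise gives, for arbitrary vectors $y_k$,
\begin{equation}\label{eq:riesz}
\kappa^{-2}\sum_k|y_k|^2\le\Big\|\sum_ka_k\otimes y_k\Big\|^2\le\kappa^2\sum_k|y_k|^2 .
\end{equation}
In particular, $\{a_k\otimes y_k\}$ is $\kappa$-conditioned whenever the $y_k$ are unit vectors.

Throughout the article we fix integers $p\ge1$ and $0\le p_0\le p$, and put
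\[
j=p_0+p,\qquad q=p_0+2p.
\]
The model \eqref{eq:model} is called \emph{$\kappa$-conditioned} if both $\{w_k\otimes v_k^{\otimes p_0}\}$ and $\{v_k^{\otimes p}\}$ are $\kappa$-conditioned. Nothing is required of the sizes or shapes of the $g_k$. Three cases are of particular interest.
\begin{itemize}
\item For $(p_0,p)=(0,1)$, the condition says that $W$ and $V$ are well conditioned. Here $q=2$.
\item For $(p_0,p)=(1,1)$, it concerns $V$ only, so a single output is allowed. Here $q=3$.
\item For $p_0=p$, it holds with $\kappa=2$ for every $W$ as soon as $r\max_{k\ne l}|v_k^\top v_l|^p\le3/4$, by Gershgorin's theorem. For $r\le m^a$ random directions and large $m$, any fixed $p>2a$ suffices with high probability. Thus $r$ may far exceed $mn$, which bounds the rank of the Jacobian tensor.
\end{itemize}

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a randomized algorithm with the following properties, where $C=C_p\kappa^c$. The input consists of $r$, $d\ge q$, $\kappa\ge2$, $\varepsilon\in(0,1)$, and a procedure for evaluating a measurable map $f:\R^m\to\R^n$ with $\E|f(u)|^4\le1$. For fixed $p$, the running time and the number of evaluations are polynomial in $m,n,r,d,\kappa,1/\varepsilon$.

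Let $f_0$ be any $\kappa$-conditioned model with at most $r$ branches, whose $g_k$ are polynomials of degree at most $d$. Then the following hold with probability at least $0.9$.
\begin{enumerate}
\item The algorithm returns a model $\hat f$ with at most $r$ branches of degree at most $d$, and a polynomial map $\pi$ of degree less than $q$, such that
\begin{equation}\label{eq:main}
\|f-\hat f-\pi\|\le C\,\|f-f_0\|_{\ge q}+\varepsilon .
\end{equation}
\item Suppose also that $\|g_k\|_{\ge1}\le\kappa\|g_k\|_{\ge q}$ for all $k$. Then, after the low-degree coefficients of $\hat f$ are refitted, $\pi$ can be taken to be a constant vector. The error is at most $C\|f-f_0\|+\varepsilon$ if $(p_0,p)=(0,1)$, and at most $C\sqrt r\,\|f-f_0\|+\varepsilon$ in general.
\end{enumerate}
\end{theorem}

For $q=2$ the remainder $\pi$ is affine, and the extra hypothesis in part~2 says that no branch is nearly linear. Since $C$ does not involve $d$, the restriction to polynomial branches can be lifted.

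\begin{corollary}\label{cor:lip}
The bound \eqref{eq:main}, with the same $C$, can be achieved against $\kappa$-conditioned models with at most $r$ branches and $L$-Lipschitz functions $g_k$. For fixed $p$ the time is polynomial in $m,n,r,L,\kappa,1/\varepsilon$.
\end{corollary}

\begin{corollary}\label{cor:double}
In the setting of Theorem~\ref{thm:main}, part~1, or of Corollary~\ref{cor:lip}, an error of at most $(C+1)\|f-f_0\|+\varepsilon$ is achieved by a constant plus $2r$ branches if $W$ and $V$ are $\kappa$-conditioned. It is achieved by a constant plus $2r+1$ branches if $n=1$ and $V$ is $\kappa$-conditioned.
\end{corollary}

The usual procedure takes $W$ and $V$ from a CP approximation and then fits the $g_k$. It has no guarantee of this kind, even for one branch.

\begin{example}\label{ex:main}
Let $m=2$, $n=r=1$, $v_1=(1,0)^\top$, $v_2=(1,1)^\top/\sqrt2$, and
\[
f(u)=\cos(\omega v_1^\top u)+\omega^{-1/2}\cos(\omega v_2^\top u),\qquad\omega\to\infty .
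\]
The first term alone has relative error about $\omega^{-1/2}$. In the limit of many Gaussian sampling points, the best rank-one approximation of the Jacobian tensor selects the leading eigenvector $\hat v$ of $\E[\nabla f\,\nabla f^\top]$. Up to exponentially small terms, this matrix is proportional to $v_1v_1^\top+\omega^{-1}v_2v_2^\top$. So the angle $\vartheta$ between $\hat v$ and $v_1$ satisfies $\tan2\vartheta\sim1/\omega$. Now
\[
\E\big[\cos(\omega v_1^\top u)\mid \hat v^\top u\big]=e^{-(\omega\sin\vartheta)^2/2}\cos(\omega\cos\vartheta\;\hat v^\top u).
\]
Hence the relative error of the best branch with direction $\hat v$ tends to $(1-e^{-1/4})^{1/2}\approx0.47$, although the noise tends to zero.
\end{example}

\section{Function values and symmetric tensors}\label{sec:hermite}

\subsection{Hermite coefficients}
We recall some standard facts, for which see \cite{Janson}. Let $\cH^s(u)=(-1)^s(s!)^{-1/2}e^{|u|^2/2}D^se^{-|u|^2/2}$. The \emph{coefficient tensors} of a square-integrable map $f$ are
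\[
\cT^s=\E[f(u)\otimes\cH^s(u)]\in\R^n\otimes(\R^m)^{\otimes s}.
\]
They are symmetric in the last $s$ modes, and $\|f\|_{\ge q}^2=\sum_{s\ge q}\|\cT^s\|^2$. For a polynomial, $\cT^s=(s!)^{-1/2}\E[D^sf]$. The coefficient tensors of a branch are $c_s\,w\otimes v^{\otimes s}$, where the $c_s$ are the Hermite coefficients of $g$. These tensors therefore have the same coupled structure as the tensors of monomial coefficients in \cite{UDI}.

We identify a map with its sequence of coefficient tensors. A branch is \emph{reduced} if $c_s=0$ unless $q\le s\le d$. For a unit vector $x$, let $\cR_x$ be the linear space of sequences $(y_s\otimes x^{\otimes s})_{q\le s\le d}$ with $y_s\in\R^n$. The orthogonal projection onto $\cR_x$ of a reduced branch $h$ is again a reduced branch. If $\vartheta$ is the angle between $x$ and the direction of $h$, then
\begin{equation}\label{eq:dist}
\operatorname{dist}(h,\cR_x)^2=\sum_sc_s^2(1-\cos^{2s}\vartheta)\le\sum_sc_s^2\min(1,s\sin^2\vartheta).
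\end{equation}
Angles between directions are always taken in $[0,\pi/2]$.

\begin{remark}
Replace $\cos(\omega\,\cdot)$ in Example~\ref{ex:main} by the Hermite polynomial of degree $d=\omega^2$. The angle is asymptotically unchanged, and \eqref{eq:dist} gives the same limit $0.47$. This function has a single nonzero coefficient tensor. So no weighting of the degrees can repair the usual procedure.
\end{remark}

\subsection{Quantities that can be sampled}
The tensor $\cT^s$ has $nm^s$ entries, and we never form it for large $s$. Let $T^s_i$ be its unfolding of size $nm^i\times m^{s-i}$. For $i\le q$ and a symmetric matrix $0\preceq A\prec I$, put
\[
K_i(A)=\sum_{s\ge q}\frac{s!}{(s-i)!}\;T_i^s\,A^{\otimes(s-i)}\,(T_i^s)^\top .
\]

\begin{lemma}\label{lem:sample}
Let $\|f\|\le1$, $|f(u)|\le R$ for all $u$, and $i\le q$. The following can be estimated within $\zeta$, with failure probability at most $\zeta$, in time polynomial in $m,n,d,R,1/\zeta$:
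\begin{enumerate}
\item $\phi^\top T_i^sx^{\otimes(s-i)}$, for unit vectors $\phi,x$ and $i\le s\le d$;
\item $K_i(A)$, for $0\preceq A\preceq(1-\frac1{2d})I$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. This number equals $\E[f(u)^\top P(u)]$ for a polynomial map $P$ with $\|P\|\le1$. Take orthonormal coordinates in which $x$ is the first basis vector. Each entry of $P$ is then a combination of $m^i$ products of univariate Hermite polynomials, and can be evaluated in polynomial time. The variance is at most $R^2$, so Chebyshev's inequality applies to the sample mean.

2. Let $z,z',z''$ be independent standard Gaussian vectors. Put $B=(I-A)^{1/2}$, $u'=A^{1/2}z+Bz'$ and $u''=A^{1/2}z+Bz''$. For a polynomial $f$, Mehler's formula shows that the series defining $K_i(A)$, taken over all $s\ge i$, equals $\E[D^if(u')D^if(u'')^\top]$, where derivatives are vectorized. Integration by parts in $z'$ and $z''$ turns this into
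\[
\E\big[(f(u')\otimes F(z'))\,(f(u'')\otimes F(z''))^\top\big],\qquad F=\sqrt{i!}\,(B^{-1})^{\otimes i}\cH^i .
\]
The series is continuous in $f\in L^2$. So is this expectation, by the Cauchy--Schwarz inequality conditional on $z$. Hence they agree for our $f$. The random matrix has second moment at most $R^4(\E|F|^2)^2\le C_pR^4(md)^{2i}$. Finally, the terms with $s<q$ are estimated entrywise by part~1 and subtracted.
\end{proof}

Until Section~\ref{sec:proof} we assume that $f$ satisfies the hypotheses of this lemma. We request polynomially many estimates, each from fresh samples, and argue on the event that all of them succeed.

\section{A weighted tensorization and its decomposition}\label{sec:tensor}

\subsection{The tensor}
Let $t$ range over the \emph{scales} $2^{-1},2^{-2},\dots,2^{-\lceil\log_2d\rceil}$. The bands $I_t=\{s\ge q:1/2<st\le1\}$ cover the degrees $q,\dots,d$. Define positive weights by
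\[
\psi_t(s)^2=\frac{s!}{(s-j)!}\,t^j(1-t)^{s-j},\qquad\omega_s^2=\sum_t\psi_t(s)^2 .
\]
We have $\psi_t(s)^2\le2^j(st)^je^{-st}$, which has a bounded sum over dyadic $t$ because $j\ge1$. On $I_t$ we have $(1-t)^s\ge1/4$ and $t^js!/(s-j)!\ge(2j)^{-j}$. Therefore
\begin{equation}\label{eq:weights}
\omega_s\le C_p\quad(s\ge q),\qquad\psi_t(s)\ge1/C_p\quad(s\in I_t).
\end{equation}

Reshape $\omega_s\cT^s$ to size $nm^{p_0}\times m^p\times m^{s-j}$, and stack the results for all $s\ge q$ along the third mode. Call this tensor $\cQ(f)$. For $(p_0,p)=(0,1)$ it is a weighted Hermite version of the tensor of unfoldings in \cite{VVU,UDI}. Its third mode is infinite. However, the unfolding whose rows are indexed by the first two modes has the finite Gram matrix
\begin{equation}\label{eq:gram}
\Gamma=\sum_tt^jK_j((1-t)I),
\end{equation}
which Lemma~\ref{lem:sample} can estimate.

A branch is mapped to the rank-one tensor
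\[
(w\otimes v^{\otimes p_0})\otimes v^{\otimes p}\otimes z,\qquad z=(\omega_sc_s\,v^{\otimes(s-j)})_{s\ge q}.
\]
Since $s-j\ge p$, the vector $z$ has $v^{\otimes p}$ as a Kronecker factor. By \eqref{eq:riesz}, the nonzero terms of a $\kappa$-conditioned model thus have $\kappa$-conditioned normalized factors in all three modes.

The rest of this section proves an auxiliary statement that ignores the structure of the terms. The published results that we know of do not give it in the form we need.

\begin{proposition}\label{prop:cp}
Given $\cY\in\R^{N_1\times N_2\times N_3}$, $r$, $\kappa\ge2$ and $\zeta>0$, a randomized algorithm returns tensors
\[
\hat\cX_k=\hat a_k\otimes\hat b_k\otimes\cY(\alpha_k,\hat b_k,\cdot),\qquad|\hat a_k|=|\hat b_k|=1,\quad|\alpha_k|\le2\kappa,\quad k=1,\dots,r,
\]
in time polynomial in $N=N_1+N_2+N_3$, $r$, $\kappa$ and $\log(2+\|\cY\|/\zeta)$, with the following property. Let $\cY=\sum_k\cX_k+\cE$ with at most $r$ terms $\cX_k=\lambda_ka_k\otimes b_k\otimes c_k$, whose three families of factors are $\kappa$-conditioned. With probability at least $0.99$, after the $\cX_k$ are padded with zeros and reordered,
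\[
\sum_k\|\hat\cX_k-\cX_k\|^2\le\kappa^{O(1)}(\|\cE\|+\zeta)^2 .
\]
\end{proposition}

In its proof, $O(\cdot)$ hides a fixed power of $\kappa$, except in exponents, where it hides an absolute constant.

\subsection{Isolated terms}
A \emph{triple} consists of three unit vectors, one for each mode. The distance between two triples is the maximum over the modes of $\min_\pm|x\pm x'|$. A nonzero tensor $\cX_0=\lambda a_0\otimes b_0\otimes c_0$ with triple $(a_0,b_0,c_0)$ is \emph{$(\kappa,\sigma)$-isolated} in $\cY$ if there are vectors $a^*,b^*,c^*$ of norm at most $\kappa$ such that $a_0^\top a^*=b_0^\top b^*=c_0^\top c^*=1$ and
\[
\|(\cY-\cX_0)(a^*,\cdot,\cdot)\|,\ \ \|(\cY-\cX_0)(\cdot,b^*,\cdot)\|,\ \ \|(\cY-\cX_0)(\cdot,\cdot,c^*)\|\ \le\ \sigma|\lambda| .
\]

A \emph{refinement step} updates a triple $(a,b,c)$ as follows. Let $\alpha$ minimize $\|P_b\,\cY(\alpha,\cdot,\cdot)P_c\|$ subject to $\alpha^\top a=1$ and $|\alpha|\le2\kappa$, and put $Y=\cY(\alpha,\cdot,\cdot)$. The new $b$ and $c$ are the normalizations of $Yc$ and $Y^\top b$. The new $a$ is computed like the new $b$, with the first two modes exchanged. A run that produces a zero vector is discarded.

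\begin{lemma}\label{lem:refine}
There is $C_1=\kappa^{O(1)}$ with the following property, where $\delta_1=1/(2C_1)$. Let $\cX_0$ be $(\kappa,\sigma)$-isolated with $\sigma\le\delta_1^2$, and let $(a,b,c)$ be at distance $\rho\le\delta_1$ from its triple. Then the new triple is at distance at most $C_1(\rho^2+\sigma)$, and
\[
\|a\otimes b\otimes Y^\top b-\cX_0\|\le C_1(\rho+\sigma)|\lambda| .
\]
Consequently, $L$ steps reduce the distance to at most $2^{-L}+2C_1\sigma$.
\end{lemma}

\begin{proof}
Choose signs so that $|a-a_0|,|b-b_0|,|c-c_0|\le\rho$, divide $\cY$ by $\lambda$, and put $\nu=\rho^2+\sigma$. The vector $a^*/(a^\top a^*)$ is feasible, so $\|P_bYP_c\|\le2\nu$. Isolation in the third mode gives
\[
(c^\top c^*)\,Yc+YP_cc^*=Yc^*=(\alpha^\top a_0)\,b_0+O(\sigma),
\]
and both scalar factors are $1+O(\rho)$. Applying $P_b$ yields $P_bYc=P_bb_0+O(\nu)$. In the same way $P_cY^\top b=P_cc_0+O(\nu)=O(\rho+\sigma)$. Applying $b^\top$ to the display now yields $b^\top Yc=1+O(\rho+\sigma)$. Hence
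\[
\frac{Yc}{b^\top Yc}=b+P_bb_0+O(\nu)=b_0+O(\nu),\qquad Y^\top b=c_0+O(\rho+\sigma).
\]
The other two vectors are treated by symmetry. The last claim follows from $C_1(\rho^2+\sigma)\le\rho/2+C_1\sigma\le\delta_1$.
\end{proof}

To find a starting triple in polynomial time, we first make the isolated terms almost orthogonal to the rest of the tensor. The iteration is a regularized form of alternating tensor scaling \cite{BGOWW}.

\begin{lemma}\label{lem:scale}
There is $\mu=\kappa^{-O(1)}$ such that one can compute from $\cY$ and $\kappa$ matrices $\mu I\preceq G_i\preceq2\mu^{-1}I$, $i=1,2,3$, with the following property. Let $\cX_0$ be $(\kappa,\sigma)$-isolated with $\sigma\le\mu^2$ and $\kappa\le|\lambda|\le2\kappa$. After each mode $i$ of $\cY$ and $\cX_0$ is multiplied by $G_i^{1/2}$, the term has norm in $[1/2,2]$ and is $(2,16\kappa\sigma/\mu)$-isolated.
\end{lemma}

\begin{proof}
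Start with $G_i=I$ and update the modes cyclically for $S$ sweeps, where $S$ is the least positive integer with $(3/4)^{S-1}\kappa^2\le4$. The update of the first mode is $G_1^+=\mu I+H^{-1}$, where
\[
\alpha^\top H\alpha=\mu|\alpha|^2+\|G_2^{1/2}\,\cY(\alpha,\cdot,\cdot)\,G_3^{1/2}\|^2 .
\]
The bounds on the $G_i$ are clear. Put $\ell_1=|G_1^{1/2}a_0|$ and $\kappa_1=\ell_1|G_1^{-1/2}a^*|\ge1$, and similarly for the other modes. The transformed term has norm $\Lambda=|\lambda|\ell_1\ell_2\ell_3$.

Suppose that all $\ell_i$ lie in $[1/(16\kappa),2]$. Isolation in the first mode gives
\[
|(G_1^+)^{-1/2}a^*|\le|H^{1/2}a^*|\le|\lambda|\ell_2\ell_3+O(\sqrt\mu).
\]
Next let $\bar b=G_2b_0/\ell_2^2$ and $\bar c=G_3c_0/\ell_3^2$, whose norms are $O(\mu^{-1/2})$. For $y\in[0,1]$ put $\Phi=y\,b^*\bar c^\top+(1-y)\,\bar b\,c^{*\top}$. Isolation in the other two modes gives
\[
\langle\cY(\alpha,\cdot,\cdot),\Phi\rangle=\lambda\,\alpha^\top a_0+O(\mu)|H^{1/2}\alpha| .
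\]
The vector $\ell_2G_2^{-1/2}b^*$ has norm $\kappa_2$, and its inner product with the unit vector $\ell_2G_2^{-1/2}\bar b$ is $1$. The same holds in the third mode. Therefore
\[
\|G_2^{-1/2}\Phi\,G_3^{-1/2}\|=\frac{F_y}{\ell_2\ell_3},\qquad F_y^2=1+y^2(\kappa_2^2-1)+(1-y)^2(\kappa_3^2-1).
\]
Taking the supremum over $\alpha$ gives $|\lambda|\,|H^{-1/2}a_0|\le F_y/(\ell_2\ell_3)+O(\mu)$. Also $\ell_1^+\le|H^{-1/2}a_0|+\sqrt\mu$. Together these bounds show that, with $\nu=O(\sqrt\mu)$,
\begin{equation}\label{eq:scale}
\kappa_1^+\le(1+\nu)\Lambda^+,\qquad\Lambda^+\le(1+\nu)F_y .
\end{equation}

Choose $\mu$ so that $\nu\le1/(25S)$. The previously updated mode satisfies $\kappa_3\le(1+\nu)\Lambda$, and this also holds at the start. So $y=0$ gives $\ell_1^+/\ell_1=\Lambda^+/\Lambda\le(1+\nu)^2$, and the $\ell_i$ never exceed $2$. Since $\Lambda^+\ge1/2$, they never fall below $1/(16\kappa)$. Thus \eqref{eq:scale} holds at every update.

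Now take $y=1/2$. If all $\kappa_i^2\le M$ with $M\ge4$, then $(\kappa_1^+)^2\le\frac35(1+M)\le\frac34M$. After $S-1$ sweeps all $\kappa_i$ are at most $2$, and after the last sweep also $\Lambda\le2$. The new dual vectors are $\ell_1G_1^{-1/2}a^*$ and its analogues. Their residuals are at most $2\cdot2\mu^{-1}\cdot2\kappa\sigma\le(16\kappa\sigma/\mu)\Lambda$.
\end{proof}

The next step uses an idea from \cite{MSS,SS}: once the unfoldings are bounded, a random slice is dominated by a given term with inverse-polynomial probability. We need the following inequality \cite[Theorem~1.5]{Tropp}. If $N_1\times N_2$ matrices $B_i$ satisfy $\sum B_iB_i^\top\preceq I$ and $\sum B_i^\top B_i\preceq I$, and the $\xi_i$ are independent standard Gaussians, then the spectral norm of $\sum\xi_iB_i$ exceeds $y$ with probability at most $(N_1+N_2)e^{-y^2/2}$.

\begin{lemma}\label{lem:start}
For every $\delta_0>0$ there are $\sigma_0,C_0>0$ with the following property. If $\cX_0$ is $(2,\sigma_0)$-isolated and $1/2\le|\lambda|\le2$, then a polynomial-time trial returns a triple within $\delta_0$ of that of $\cX_0$ with probability at least $N^{-C_0}$.
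\end{lemma}

\begin{proof}
Let $S_i=(I+\cY_{(i)}\cY_{(i)}^\top)^{-1/2}$. For $\sigma_0\le1/2$ we have $|S_1^{-1}a^*|\le4$, so $|S_1a_0|\ge1/4$. Likewise $|S_2b_0|\ge1/4$. Draw a standard Gaussian vector $\xi$, and let $y_1,y_2$ be leading singular vectors of $S_1\cY(\cdot,\cdot,\xi)S_2$.

Write $\xi=\xi_0c^*+\xi^\perp$ with $\xi^\perp\perp c^*$. The two parts are independent, and $\xi_0$ has variance at least $1/4$. By the quoted inequality, the contribution of $\xi^\perp$ has spectral norm at most $\sqrt{2\log2N}$ with probability at least $1/2$. With inverse-polynomial probability, also $\xi_0\ge\sqrt{2\log2N}/\sigma_0$. The slice divided by $\xi_0$ is then within $3\sigma_0$, in spectral norm, of $\lambda(S_1a_0)(S_2b_0)^\top$, whose norm is at least $1/32$. For small $\sigma_0$, the vectors $\alpha=S_1y_1$ and $\beta=S_2y_2$ therefore satisfy $|\alpha^\top a_0|,|\beta^\top b_0|\ge1/100$. Moreover $\alpha$, $\beta$, $\cY(\alpha,\cdot,\cdot)$ and $\cY(\cdot,\beta,\cdot)$ all have norm at most $1$.

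Draw a new Gaussian vector $\xi'$ and split it in the same way. With constant probability, $\xi_0'\ge2/\sigma_0$ and $|\cY(\alpha,\cdot,\xi'^\perp)|\le2$. Then $\cY(\alpha,\cdot,\xi')/\xi_0'$ is within $3\sigma_0$ of $\lambda(\alpha^\top a_0)b_0$. For small $\sigma_0$ its normalization is within $\delta_0$ of $\pm b_0$. The vectors $c_0$ and $a_0$ are found in the same way from $\cY(\alpha,\xi'',\cdot)$ and $\cY(\cdot,\beta,\xi''')$, with independent Gaussian vectors $\xi'',\xi'''$.
\end{proof}

\subsection{Selecting the terms}

\begin{proof}[Proof of Proposition~\ref{prop:cp}]
Let $a_k^*,b_k^*,c_k^*$ be the rows of the pseudoinverses of the three factor matrices. Put $\eta=\|\cE\|+\zeta$ and
\[
\eta_k^2=\|\cE(a_k^*,\cdot,\cdot)\|^2+\|\cE(\cdot,b_k^*,\cdot)\|^2+\|\cE(\cdot,\cdot,c_k^*)\|^2+\zeta^2/r .
\]
Then $\sum\eta_k^2\le3\kappa^2\eta^2$, and each nonzero $\cX_k$ is $(\kappa,\eta_k/|\lambda_k|)$-isolated.

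We fix $\delta$, $\tau$ and $\sigma$, in this order, as sufficiently small negative powers of $\kappa$, with $\delta\le\min(\delta_1/3,1/(4\kappa))$. Distinct terms are at distance at least $\sqrt2/\kappa>4\delta$ in each mode. Call $k$ \emph{visible} if $\eta_k\le\sigma|\lambda_k|$. The other terms satisfy $\sum\lambda_k^2=O(\eta^2)$. A visible term has $\zeta/\sqrt r\le|\lambda_k|\le2\kappa\|\cY\|$. Choose $L$ so that $2^{-L}\cdot2\kappa\|\cY\|\le\zeta/\sqrt r$. Then $2^{-L}\le\eta_k/|\lambda_k|$ for visible $k$.

\emph{Starting triples.} Among logarithmically many dyadic rescalings of $\cY$, one puts a given visible $|\lambda_k|$ in $[\kappa,2\kappa]$. For each rescaling, apply Lemma~\ref{lem:scale}. On the transformed tensor, repeat the trial of Lemma~\ref{lem:start} $\lceil N^{C_0}\log(100r)\rceil$ times, with $\delta_0$ equal to the value of $\delta_1$ for $\kappa=2$. Follow each trial by $L$ refinement steps with $\kappa=2$. Map the results back by the $G_i^{-1/2}$ and normalize, which multiplies distances by $O(1/\mu)$. With probability $0.99$, the resulting list has a triple within $O(\sigma/\mu^2)\le\delta/2$ of each visible term.

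\emph{Candidates.} From each listed triple, run $L$ refinement steps on $\cY$. For the final triple $(a,b,c)$ and its vector $\alpha$, form the candidate $a\otimes b\otimes\cY(\alpha,b,\cdot)$. Discard it if it is zero, or if its triple is farther than $\delta$ from the starting triple. Of the remaining candidates, keep a maximal set whose triples are more than $\delta$ apart. Denote them by $\hat\cX_i=\hat a_i\otimes\hat b_i\otimes\hat z_i$.

Let $k$ be visible. By Lemma~\ref{lem:refine}, the run that starts within $\delta/2$ of term $k$ is not discarded. Hence some kept candidate $i(k)$ is within $2\delta$ of term $k$. Its own run started within $3\delta$, so Lemma~\ref{lem:refine} gives
\[
\|\hat\cX_{i(k)}-\cX_k\|=O(\eta_k).
\]
In particular its triple is within $O(\sigma)\le\delta/2$ of that of term $k$. The indices $i(k)$ are distinct. Call the other candidates \emph{spurious}.

\emph{Selection.} Maximize $\sum_ix_i|\hat z_i|^2$ over $x_i\in[0,1]$ and vectors $\alpha_i',\beta_i'$ of norm at most $\kappa$, subject to
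\[
\sum_ix_i\alpha_i'\alpha_i'^\top\preceq\kappa^2I,\qquad\sum_ix_i\beta_i'\beta_i'^\top\preceq\kappa^2I,
\]
and, whenever $x_i>0$,
\[
\|\cY(\alpha_i',\cdot,\cdot)-\hat b_i\hat z_i^\top\|\le\tau|\hat z_i|,\qquad\|\cY(\cdot,\beta_i',\cdot)-\hat a_i\hat z_i^\top\|\le\tau|\hat z_i| .
\]
By Schur complements, this is a semidefinite program in $x_i$, $x_i\alpha_i'$ and $x_i\beta_i'$. Since $\sigma$ is small compared with $\tau$, it is feasible to take $x_{i(k)}=1$ with the vectors $\pm a_k^*,\pm b_k^*$, and all other $x_i=0$.

We claim that every feasible point satisfies
\begin{equation}\label{eq:spurious}
\sum_{i\ \mathrm{spurious}}x_i|\hat z_i|^2=O(\eta^2).
\end{equation}
The indices for which $\|\cE(\alpha_i',\cdot,\cdot)\|$ or $\|\cE(\cdot,\beta_i',\cdot)\|$ is at least $\tau|\hat z_i|$ contribute at most $2\kappa^2\|\cE\|^2/\tau^2$. Take any other spurious $i$ with $x_i>0$, and put $y_k=\lambda_ka_k^\top\alpha_i'/|\hat z_i|$. Then $\sum_ky_kb_kc_k^\top$ is within $2\tau$ of $\hat b_i\hat z_i^\top/|\hat z_i|$. So $\operatorname{diag}(y)$ is within $2\kappa^2\tau$ of a matrix of rank at most one. By the Eckart--Young theorem, the entries of $y$ other than the largest one, say $y_k$, have norm at most $2\kappa^2\tau$.

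It follows that $|y_k|\ge1/2$, so $|\hat z_i|\le2\kappa|\lambda_k|$, and that the candidate is within $O(\tau)$ of term $k$ in modes $2$ and $3$. The same argument with $\beta_i'$ applies to modes $1$ and $3$, and the common mode forces the same $k$. Thus the triple of candidate $i$ is within $\delta/2$ of that of term $k$. At most one candidate has this property for each $k$, and for visible $k$ it is $i(k)$. These spurious candidates therefore correspond to distinct terms that are not visible. This proves \eqref{eq:spurious}.

By optimality and \eqref{eq:spurious}, $\sum_k(1-x_{i(k)})|\hat z_{i(k)}|^2=O(\eta^2)$. Retain the candidates with $x_i\ge1/2$. Both the lost candidates $i(k)$ and the retained spurious ones have total squared norm $O(\eta^2)$. Finally, output the $r$ largest retained candidates, padded with zeros if necessary. If this last cut removes some of the $i(k)$, then the output contains at least as many spurious candidates, each at least as large. So the loss is again $O(\eta^2)$. Match each remaining $i(k)$ with $k$, and match the other terms arbitrarily.
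\end{proof}

\section{Imposing the structure on rank-one terms}\label{sec:structure}

\subsection{From a rank-one term to a branch}
Fix $\phi\in\R^{nm^j}$ with $|\phi|\le2\kappa$. Let $\cT^s_\phi$ be the symmetric tensor of order $s-j$ obtained by contracting $\cT^s$ with $\phi$. The terms produced by Proposition~\ref{prop:cp} correspond to tensors
\begin{equation}\label{eq:term}
\cX=a\otimes b\otimes(\omega_s\cT^s_\phi)_{s\ge q},\qquad|a|=|b|=1 .
\end{equation}
We estimate a direction from the third factor, separately at each scale $t$. For $0\preceq A\preceq(1-t)I$, let $Z(A)$ be the matrix with $m$ rows whose blocks are
\[
\psi_t(s)\sqrt{s-j}\;(\cT_\phi^s)_{(1)}\,(A^{1/2})^{\otimes(s-j-1)},\qquad s\ge q .
\]
It collects the coefficients of a smoothed gradient. The matrix $Z(A)Z(A)^\top$ is obtained from $t^j(1-t)K_{j+1}((1-t)A)$ by contracting with $\phi$ on both sides. So Lemma~\ref{lem:sample} provides a symmetric estimate $G(A)$ of it with error at most $\zeta^2$. The direction is computed as follows.
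\begin{itemize}
\item Let $x$ be a unit eigenvector of $G((1-t)I)$ for its largest eigenvalue.
\item For $\tau=t,2t,4t,\dots,1$, put $A=(1-t)xx^\top+(1-\tau)P_x$, and replace $x$ by the normalization of $G(A)x$ if this vector is nonzero.
\end{itemize}
Call the result $x_t$. The smoothing across the current direction doubles at each step. Adaptive smoothing of this kind was used for single-index regression by Hristache, Juditsky and Spokoiny \cite{HJS}. A related continuation in the number of tensor factors appears in \cite{Bakshi}.

\begin{lemma}\label{lem:direction}
Let $v$ be a unit vector, and write $\cT^s_\phi=c_sv^{\otimes(s-j)}+\cE_s$ with arbitrary scalars $c_s$ that vanish for $s>d$. Put
\[
\Lambda_t^2=\sum_{s\in I_t}\psi_t(s)^2c_s^2,\qquad e_t^2=\sum_{s\ge q}\psi_t(s)^2\|\cE_s\|^2 .
\]
Then the angle $\vartheta_t$ between $x_t$ and $v$ satisfies
\[
\Lambda_t\min(1,\,t^{-1/2}\sin\vartheta_t)\le100(e_t+\zeta).
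\]
\end{lemma}

\begin{proof}
We may assume that $\rho=10(e_t+\zeta)/\Lambda_t$ is at most $1/10$. Write $\ell=s-j$, and note that $\ell\ge s/3$ for $s\ge q$. We have $Z(A)=v\xi^\top+E$, where $E$ is built from the $\cE_s$ and
\[
|\xi|^2=\sum_s\psi_t(s)^2c_s^2\;\ell\,(v^\top Av)^{\ell-1}.
\]
Let $A=(1-t)xx^\top+(1-\tau)P_x$, and let $\vartheta$ be the angle between $x$ and $v$.

\emph{The noise.} By the symmetry of $\cE_s$, the number $\ell\,\langle\cE_s,(P_x\otimes A^{\otimes(\ell-1)})\cE_s\rangle$ is the quadratic form of the sum of the $\ell$ operators that have $P_x$ in one position and $A$ in all others. This sum has the eigenvalues
\[
i(1-\tau)^{i-1}(1-t)^{\ell-i}\le1/\tau\qquad(1\le i\le\ell)
\]
and $0$. With $xx^\top$ in place of $P_x$, the bound is $1/t$. Hence
\[
\|P_xE\|\le e_t/\sqrt\tau,\qquad|E^\top x|\le e_t/\sqrt t .
\]
For $A=(1-t)I$, the inequality $\ell(1-t)^{\ell-1}\le1/t$ gives $\|E\|\le e_t/\sqrt t$.

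\emph{The signal.} Suppose that $\tau\sin^2\vartheta\le t/2$, or that $A=(1-t)I$. Then $v^\top Av\ge1-3t/2$. For $s\in I_t$ we have $\ell\ge1/(6t)$ and $(1-3t/2)^{\ell-1}\ge1/16$. Therefore $|\xi|\ge\Lambda_t/(10\sqrt t)$, and
\begin{equation}\label{eq:snr}
\|P_xE\|\le\rho\sqrt{t/\tau}\,|\xi|,\qquad|E^\top x|\le\rho|\xi|,\qquad\zeta^2\le\rho^2t|\xi|^2 .
\end{equation}

\emph{The induction.} We show that $\tan\vartheta\le3\rho\sqrt{t/\tau}$ before the step with parameter $\tau$. At the start, $\|E\|\le\rho|\xi|$. The largest eigenvalue of $G=G((1-t)I)$ is at least $v^\top Gv\ge0.8|\xi|^2$, while
\[
|P_vGx|\le\rho(1+\rho)|\xi|^2+\zeta^2\le1.15\rho|\xi|^2 .
\]
So $\sin\vartheta\le1.5\rho$, which gives the claim for $\tau=t$.

Assume the claim for $\tau$. Then \eqref{eq:snr} holds. Choose the sign of $x$ so that $v=\cos\vartheta\,(x+y)$ with $y\perp x$ and $|y|=\tan\vartheta$. The vector $z=Z^\top x=\cos\vartheta\,\xi+E^\top x$ has norm at least $0.85|\xi|$. Moreover
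\[
\|P_xZ-yz^\top\|=\|P_xE-yx^\top E\|\le1.3\,\rho\sqrt{t/\tau}\,|\xi| .
\]
Since $ZZ^\top x=|z|^2x+P_xZz$, we obtain
\[
\Big|\frac{G(A)x}{|z|^2}-(x+y)\Big|\le\frac{1.3}{0.85}\,\rho\sqrt{t/\tau}+\frac{\rho^2t}{0.85^2}\le1.7\,\rho\sqrt{t/\tau}.
\]
As $|x+y|\ge1$, the right side bounds the sine of the new angle. Its tangent is thus at most $3\rho\sqrt{t/(2\tau)}$, which closes the induction. After the step $\tau=1$ we have $\sin\vartheta_t\le3\rho\sqrt t$, and the lemma follows.
\end{proof}

A single scale may see only a small part of a branch, and we do not know which scales the noise has spoiled. However, the most accurate of the $x_t$ is good for all bands at once.

\begin{proposition}\label{prop:branch}
For $\cX$ as in \eqref{eq:term} and $\zeta>0$, one can compute in polynomial time a reduced branch $\tilde h$ such that, for every reduced branch $h$ (including $h=0$),
\[
\|\tilde h-h\|\le C_p\|\cX-\cQ(h)\|+\zeta .
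\]
\end{proposition}

\begin{proof}
Regard $\cR_x$ as a space of third-order tensors, by reshaping and stacking. The projection of $\cX$ onto $\cR_x$ has the coefficients
\[
y_s=\omega_s\,\langle\cT_\phi^s,x^{\otimes(s-j)}\rangle\,\langle b,x^{\otimes p}\rangle\;a(x),\qquad q\le s\le d,
\]
where $a(x)\in\R^n$ is the contraction of $a$ with $x^{\otimes p_0}$. These vectors are parallel, so the projection is the tensor of a reduced branch. Its coefficients can be estimated by Lemma~\ref{lem:sample}. Compute these branches for all $x=x_t$, and let $\tilde h$ be the one whose tensor has the largest norm. With sufficiently accurate estimates, for a tolerance $\zeta'$ to be chosen,
\[
\|\cX-\cQ(\tilde h)\|\le\min_t\operatorname{dist}(\cX,\cR_{x_t})+\zeta'.
\]

Let $h$ have direction $v$ and coefficients $c_s$, and put $\Delta=\|\cX-\cQ(h)\|$. The third factors $z$ and $z'$ of $\cX$ and $\cQ(h)$ satisfy $\Delta^2\ge|z|^2+|z'|^2-2|z^\top z'|$. So, after a common change of sign of the $c_s$ if needed, the numbers of Lemma~\ref{lem:direction} satisfy $\sum_te_t^2\le\Delta^2$. Apply that lemma with $\zeta'$, and let $x$ be the $x_t$ with the smallest angle $\vartheta_t$. By \eqref{eq:dist} and \eqref{eq:weights},
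\[
\operatorname{dist}(\cQ(h),\cR_x)^2\le C_p\sum_t\Lambda_t^2\min(1,t^{-1}\sin^2\vartheta_t)\le C_p(\Delta^2+\zeta'^2\log d).
\]
The triangle inequality gives $\|\cQ(\tilde h)-\cQ(h)\|\le C_p(\Delta+\zeta'\sqrt{\log d})$. Now use the lower bound in \eqref{eq:weights}, and take $\zeta'$ small enough.
\end{proof}

\subsection{From branches to a model}
Accurate branches need not have an accurate sum.

\begin{example}
Let $n=1$ and $m=r+1$, and let $e_k$ be the standard basis vectors. Take $h_k=e_k^{\otimes3}$ and $\tilde h_k=(e_k+\delta e_{r+1})^{\otimes3}$ for $k\le r$, with $0<\delta\le1$. Then $(\sum_k\|\tilde h_k-h_k\|^2)^{1/2}\le\delta\sqrt{7r}$. But $\sum_k(\tilde h_k-h_k)$ has an entry equal to $r\delta^3$. For fixed $\delta$, the ratio of the two errors grows like $\sqrt r$.
\end{example}

We therefore move the directions so that they do not accumulate along any vector. By \eqref{eq:dist}, the cost of moving a direction is not convex. We handle this by letting each branch choose a distribution over dyadic radii, and we round by the filtering method of Lin and Vitter \cite{LV}.

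\begin{proposition}\label{prop:sum}
Given reduced branches $\tilde h_1,\dots,\tilde h_r$ and $\zeta>0$, one semidefinite program yields reduced branches $\hat h_1,\dots,\hat h_r$ with the following properties. The directions of the nonzero $\hat h_k$ satisfy
\begin{equation}\label{eq:spread}
\sum_k(\hat v_k^\top z)^{2p}\le6\kappa^2\qquad\text{for all unit vectors }z.
\end{equation}
Let $h_1,\dots,h_r$ be reduced branches whose nonzero members form a $\kappa$-conditioned model, and let $\Delta^2=\sum_k\|\tilde h_k-h_k\|^2$. Then
\[
\Big(\sum_k\|\hat h_k-h_k\|^2\Big)^{1/2}\le5\Delta+2\zeta,\qquad\Big\|\sum_k(\hat h_k-h_k)\Big\|\le4\kappa(5\Delta+2\zeta).
\]
\end{proposition}

\begin{proof}
Let $\tilde v_k$ and $\tilde c_{k,s}$ be the direction and the coefficients of $\tilde h_k$. Put $D_k(\delta)=\sum_s\tilde c_{k,s}^2\min(1,s\delta^2)$. If the angle between $x$ and $\tilde v_k$ has tangent $\delta$, then \eqref{eq:dist} and $(1+\delta^2)^s\ge1+s\delta^2$ give
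\begin{equation}\label{eq:cost}
\tfrac12D_k(\delta)\le\operatorname{dist}(\tilde h_k,\cR_x)^2\le D_k(\delta).
\end{equation}
Let $\rho_l=2^{-l}/\sqrt p$ for $0\le l\le L$, where $L$ is chosen so that $d\rho_L^2\sum_k\|\tilde h_k\|^2\le\zeta^2$.

\emph{The program.} The unknowns are symmetric tensors $\cM_{k,l}$ of order $2p$ whose square unfoldings $M_{k,l}$ are positive semidefinite. Let the scalar $x_{k,l}\ge0$ and the vector $y_{k,l}$ be the contractions of $\cM_{k,l}$ with $2p$ and $2p-1$ copies of $\tilde v_k$. The constraints are
\[
\sum_lx_{k,l}\le1,\qquad|y_{k,l}-x_{k,l}\tilde v_k|\le\rho_lx_{k,l},\qquad\sum_{k,l}M_{k,l}\preceq3\kappa^2I .
\]
We minimize $\sum_k\gamma_k$, where
\[
\gamma_k=\sum_lx_{k,l}D_k(\rho_l)+\Big(1-\sum_lx_{k,l}\Big)\|\tilde h_k\|^2 .
\]

We bound the optimum by a feasible point. For $h_k\ne0$, let $\delta_k$ be the tangent of the angle between $\tilde v_k$ and the direction $v_k$ of $h_k$. By \eqref{eq:cost}, $D_k(\delta_k)\le2\|\tilde h_k-h_k\|^2$. If $h_k=0$ or $\delta_k>\rho_0$, set all $\cM_{k,l}=0$. This costs $\|\tilde h_k\|^2\le2\|\tilde h_k-h_k\|^2$. Otherwise take the smallest $\rho_l\ge\delta_k$, and set $\cM_{k,l}=(v_k/v_k^\top\tilde v_k)^{\otimes2p}$ for this $l$ only. This costs at most $4D_k(\delta_k)+d\rho_L^2\|\tilde h_k\|^2$. The last constraint holds because $(1+\delta_k^2)^p\le3$. Hence the optimum satisfies $\sum_k\gamma_k\le8\Delta^2+\zeta^2$.

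\emph{Rounding.} If $\|\tilde h_k\|^2\le2\gamma_k$, put $\hat h_k=0$. Otherwise let $\cM_k$ be the sum of those $\cM_{k,l}$ for which $D_k(\rho_l)\le2\gamma_k$. Denote its two contractions by $x_k$ and $x_ky_k$. Markov's inequality gives $x_k\ge1/2$. The vector $y_k-\tilde v_k$ is orthogonal to $\tilde v_k$, and its norm is at most the largest radius used. Let $\hat v_k=y_k/|y_k|$, and let $\hat h_k$ be the projection of $\tilde h_k$ onto $\cR_{\hat v_k}$. In both cases $\|\hat h_k-\tilde h_k\|^2\le2\gamma_k$, by \eqref{eq:cost}. This proves the first inequality.

\emph{The directions.} Fix a unit vector $z$ and put $\beta=y_k^\top z$. By convexity, the binary form
\[
X^{2p}-2p\,\beta^{2p-1}XY^{2p-1}+(2p-1)\beta^{2p}Y^{2p}
\]
is nonnegative. It is therefore a sum of squares. Substitute $X=z^\top u$ and $Y=\tilde v_k^\top u$, and pair the resulting form in $u$ with $\cM_k$. The pairing is nonnegative on squares, so
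\[
\langle\cM_k,z^{\otimes2p}\rangle\ge x_k\beta^{2p}\ge\tfrac12(\hat v_k^\top z)^{2p}.
\]
Summation over $k$ gives \eqref{eq:spread}.

\emph{The sum.} By \eqref{eq:spread}, the Gram matrix of the vectors $\hat v_k^{\otimes2p}$ has nonnegative entries and row sums at most $6\kappa^2$. So these vectors satisfy the upper bound in \eqref{eq:riesz} with $6\kappa^2$ in place of $\kappa^2$. Let $\Pi_k$ project the output mode and the first $p_0$ input modes onto $w_k\otimes v_k^{\otimes p_0}$, with $\Pi_k=0$ if $h_k=0$. Then
\[
\hat h_k-h_k=\Pi_k(\hat h_k-h_k)+(I-\Pi_k)\hat h_k,
\]
and both parts have norm at most $\|\hat h_k-h_k\|$. The first part has the factor $w_k\otimes v_k^{\otimes p_0}$. The second has the factor $\hat v_k^{\otimes2p}$ in the next $2p$ modes, which exist because $s\ge q$. Applying the upper bound in \eqref{eq:riesz} to both sums gives the factor $(1+\sqrt6)\kappa\le4\kappa$.
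\end{proof}

\section{Proofs of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $f(u)$ by zero wherever $|f(u)|>R$. Since $\E|f|^4\le1$, this changes $f$ by at most $1/R$ in norm. We take $R$ and $1/\zeta$ to be sufficiently large polynomials in the parameters, so that all additive errors below sum to at most $\varepsilon$. We also make all estimates succeed together with probability $0.99$.

1. Let $h_k$ be the part of degree at least $q$ of the $k$th branch of $f_0$, and let $\eta=\|f-f_0\|_{\ge q}$. By \eqref{eq:weights}, $\|\cQ(f)-\sum_k\cQ(h_k)\|\le C_p\eta$.

The unfolding of $\cQ(f)$ in \eqref{eq:gram} can be written as $\Gamma^{1/2}U$, where $U$ has orthonormal rows. Compute a positive semidefinite estimate $\tilde\Gamma$ within $\zeta^2$ of $\Gamma$ in trace norm. The Powers--St{\o}rmer inequality \cite{PS} bounds $\|\tilde\Gamma^{1/2}-\Gamma^{1/2}\|^2$ by this trace norm. So the tensor with unfolding $\tilde\Gamma^{1/2}U$ is within $\zeta$ of $\cQ(f)$.

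Extend the rows of $U$ by $r$ further orthonormal vectors, so that their span contains the third factors of all $\cQ(h_k)$. In these coordinates the last tensor is $\tilde\Gamma^{1/2}$, reshaped and padded with $r$ zero slices. The algorithm can form this finite tensor $\cY$ without knowing $U$.

Apply Proposition~\ref{prop:cp} to $\cY$. For each output, form \eqref{eq:term} with $a=\hat a_k$, $b=\hat b_k$ and $\phi=\alpha_k\otimes\hat b_k$. This tensor differs from $\hat\cX_k$ by at most $2\kappa\zeta$. Apply Proposition~\ref{prop:branch} to each of these tensors, and Proposition~\ref{prop:sum} to the resulting branches. After padding and reordering,
\begin{equation}\label{eq:final}
\Big(\sum_k\|\hat h_k-h_k\|^2\Big)^{1/2}+\Big\|\sum_k(\hat h_k-h_k)\Big\|\le C_p\kappa^{O(1)}(\eta+\sqrt r\,\zeta).
\end{equation}
Put $\hat f=\sum_k\hat h_k$. Let the coefficient tensors of $\pi$ be estimates of $\cT^0,\dots,\cT^{q-1}$. Then \eqref{eq:main} follows from \eqref{eq:final}.

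2. Let $\pi$ be an estimate of $\cT^0$. For $1\le s<q$, fit the estimate of $\cT^s$ by least squares with the tensors $\hat w_k\otimes\hat v_k^{\otimes s}$ of the nonzero $\hat h_k$. It suffices to exhibit one good fit.

Let $c_{k,s}$ be the coefficients of $g_k$, and let $\Delta_k=\|\hat h_k-h_k\|$. By hypothesis, $|c_{k,s}|\le\kappa\|h_k\|$. Projecting one mode of $\hat h_k-h_k$ orthogonally to $\hat w_k$ or $\hat v_k$ shows that, with suitable signs,
\[
\|h_k\|\,|\hat w_k-w_k|\le\sqrt2\,\Delta_k,\qquad\|h_k\|\,|\hat v_k-v_k|\le\sqrt2\,\Delta_k .
\]
If $\hat h_k=0$, these bounds hold with the convention $\hat w_k=w_k$, $\hat v_k=0$. By the triangle inequality,
\[
\Big\|\sum_kc_{k,s}\big(\hat w_k\otimes\hat v_k^{\otimes s}-w_k\otimes v_k^{\otimes s}\big)\Big\|\le C_p\kappa\sum_k\Delta_k\le C_p\kappa\sqrt r\Big(\sum_k\Delta_k^2\Big)^{1/2}.
\]
With \eqref{eq:final}, this gives the general bound. For $(p_0,p)=(0,1)$ only $s=1$ occurs, and the sum on the left equals
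\[
\sum_kc_{k,1}(\hat w_k-w_k)\otimes\hat v_k+\sum_kc_{k,1}\,w_k\otimes(\hat v_k-v_k).
\]
By \eqref{eq:spread} and \eqref{eq:riesz}, its norm is at most $5\kappa^2(\sum_k\Delta_k^2)^{1/2}$.
\end{proof}

\begin{remark}
The first term of \eqref{eq:final} shows that the individual branches are recovered as well, modulo polynomials of degree less than $q$. Their total error is proportional to the noise, with the same kind of constant.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
An $L$-Lipschitz function has $\sum_ssc_s^2=\|g'\|^2\le L^2$. Truncating all $g_k$ at degree $d$ therefore changes $f_0$ by at most $rL/\sqrt d$, and does not affect its conditioning. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$ and $d=\max(q,\lceil(2CrL/\varepsilon)^2\rceil)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:double}]
Run the algorithm with accuracy $\varepsilon/2$, using $(p_0,p)=(0,1)$ in the first case and $(1,1)$ in the second. In the first case, replace the linear part of $\pi$ by its best approximation of rank $r$, which is a sum of $r$ linear branches. In the second case the linear part is one branch. Replace the symmetric coefficient matrix of degree two by its best approximation of rank $r$, which is a sum of $r$ quadratic branches. In both cases the corresponding coefficient matrix of $f_0$ has rank at most $r$. So the replacement adds at most $\|f-f_0\|$ to the error, apart from sampling errors.
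\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusions}

We have shown that, for Gaussian inputs, approximate decoupling can be done in polynomial time and within a constant factor of the best well-conditioned model, up to a remainder of low degree. The factor is independent of the dimensions, the number of branches and the degree. The structure is imposed on one rank-one term at a time, and the branches are then reconciled by a convex program. No coupled factorization is computed.

The result has limits. The constant and the exponent of the running time are large, and we make no claim about practical speed. The procedure of Lemma~\ref{lem:direction}, by contrast, is a short sequence of power steps, and could be tried after other CP algorithms. The output is compared with well-conditioned models, but need not be well conditioned itself. The theorem also says nothing useful about models of degree less than $q$, such as the cubic running example of \cite{UDI}, which has three branches in two variables.

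Several questions remain open. We do not know whether exactly $r$ branches and a constant suffice when some branches are nearly linear, or how far $q$ can be lowered when there are more branches than inputs. It would also be useful to replace the Gaussian measure by the empirical input distributions that occur in system identification.

\end{document}
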